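# Minimax cost of covariance estimation with correlated agents via stochastic gradient tracking method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence regions based on distributed stochastic gradient tracking (DSGT) depend on the covariance $S$ of the sum of the agents' stochastic gradients. The plug-in estimator of Zhao and Liu exchanges matrices at every iteration and requires $S$ to be the sum of the local covariances. We determine how far this can be improved for strongly convex problems with diminishing stepsizes on a fixed network with symmetric weights. First, both requirements can be dropped. From its own iterates and tracker, each agent reproduces a fusion center's estimator of $S$ up to $\mathcal O(k^{-1/2})$ after $k$ iterations. Second, we find the worst-case cost of sending no extra messages. In Gaussian quadratic problems near independence, an agent's local asymptotic minimax risk is at most $32\pi\sqrt n/(1-\rho)$ times that of the center, where $n$ is the number of agents and $1-\rho$ is the spectral gap. For all $n\ge7$ and $1-\rho\le1/96$, we construct a network in which one agent cannot improve on this order with any estimator. If it uses its tracker alone, it loses a factor of order at least $n/(1-\rho)$.

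*Key words:* confidence regions, stochastic gradient tracking, correlated noise, covariance estimation, minimax lower bound

## 1 Introduction

Consider $n$ agents on an undirected network who solve
$$\min_{x\in\mathbb R^d} f(x)=\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)],\tag{1}$$
by the DSGT method [2]. Zhao and Liu [1] proved that the Polyak–Ruppert average of each agent is asymptotically normal around the solution $x^*$, with covariance $H^{-1}SH^{-1}$. Here
$$H=\nabla^2f(x^*),\qquad S=\operatorname{Cov}\Big(\sum_j\nabla g_j(x^*;\zeta_j)\Big).$$
The matrix $H$ is always a sum of local terms. Their plug-in method assumes the same of $S$:
$$S=\sum_j\operatorname{Cov}(\nabla g_j(x^*;\zeta_j)).\tag{2}$$
They adopt (2) because the natural local substitute for the average stochastic gradient, the tracker, does not converge to it. Condition (2) is fragile. With equal local variances, a pairwise correlation of $1/(n-1)$ already doubles $S$. Their batch-means method avoids (2), but estimates $H^{-1}SH^{-1}$ at the slower rate $k^{-(1-\alpha)/4}$, where $\alpha$ is the stepsize exponent.

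On a single machine, the plug-in and batch-means methods come from [3] and were refined in [4,5]. Ni and Huo [6] obtained the minimax rate $k^{-(1-\alpha)/2}$ for Hessian-free estimation; see also [7]. Those lower bounds come from the unknown curvature and involve no network. The Gaussian approximations of [8] and the local inference of [9] treat networks with independent agents. Estimation of correlations under a bit budget, with freely designed messages, is studied in [10]. We know of no earlier bound on the information about $S$ that DSGT delivers to an agent.

We ask how well an agent can estimate $S$ without (2), using only the messages that DSGT sends anyway. Throughout, the weights are symmetric and $k\to\infty$ on a fixed network. Our contributions are the following.

1. Under the conditions of [1] on the objective and the gradients, we give an estimator that needs neither (2) nor extra messages. It stays within $\mathcal O(k^{-1/2})$ of the centralized plug-in estimator (Theorem 3). The key observation is that an agent's accumulated disagreement with its neighbors reveals the *derivative* of the spectral density of its tracker.
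2. In Gaussian quadratic problems near independence, the worst-case loss in mean squared error relative to a fusion center is of exact order $\sqrt n/(1-\rho)$, for $n\ge7$ and $1-\rho\le1/96$ (Theorem 6). The lower bound lets the agent use every message it receives. It also lets the agent know the network, all objective functions and all marginal noise laws.
3. In the same model we prove lower bounds for every network with $n\ge3$ (Theorems 7 and 8). They determine the order of the loss on tori of dimension at most three. They also show that ignoring the iterates can cost a further factor of order $\sqrt n$.

Several tools are borrowed. The estimator corrects Daniell's spectral window [11]. Time-weighted windows are used to obtain frequency derivatives in spectrogram reassignment [12]. Lemma 5 extends Whittle's information formula [13] to the nonstationary DSGT recursion. The kernels in (13) underlie exact variance formulas in system identification [14,15], and our use of Chebyshev polynomials follows Carne [16]. Kemeny's constant also appears, in a different role, in the analysis of noisy consensus [17].

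Section 2 fixes the setting. Section 3 constructs the estimator, Section 4 proves the lower bounds, and Section 5 gives examples. Three technical lemmas are proved in the Supplementary Materials.

## 2 Notation and preliminary conditions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The coordinate vectors of $\mathbb R^n$ are $e_j$, and $\mathbf 1$ is their sum. A matrix with $n$ columns acts on $\mathbb R^{nd}$ through its Kronecker product with $I_d$. On the unit circle, $z=e^{\mathrm i\omega}$ and $\oint=\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. Constants in $\mathcal O(\cdot)$ may depend on the problem, the network and fixed tuning parameters. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

The samples $\zeta_t=(\zeta_{1,t},\dots,\zeta_{n,t})$ are i.i.d. in $t$, with arbitrary dependence between agents. Let $\mathcal F_t=\sigma(\zeta_s:s<t)$. Stack the iterates, the trackers and the gradients $\nabla g_j(x_{j,t};\zeta_{j,t})$ into $x_t$, $y_t$ and $\nabla G_t$. DSGT reads
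$$x_{t+1}=Ax_t-\alpha_ty_t,\qquad y_{t+1}=Ay_t+\nabla G_{t+1}-\nabla G_t,\tag{3}$$
with $x_0$ deterministic and $y_0=\nabla G_0$.

**Assumption 1 (Objective function)** The function $f$ is $\mu$-strongly convex, and $\|\nabla f(x)-H(x-x^*)\|\le c\|x-x^*\|^2$ for some $c$ and all $x$.

**Assumption 2 (Stochastic gradient)** Each $\nabla g_j(\cdot;\zeta_j)$ is $L_j(\zeta_j)$-Lipschitz. Both $L_j(\zeta_j)$ and $\nabla g_j(x^*;\zeta_j)$ have finite fourth moments, and $S\succ0$.

**Assumption 3 (Weight matrix)** We have $n\ge2$. The matrix $A=[a_{jl}]$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

As in [1], $\alpha_t=a/(t+t_0)^\alpha$ with $a,t_0>0$, $\alpha\in(1/2,1)$ and $\alpha_0\le2/(\mu/n+\max_j\mathbb EL_j)$.

**Remark 1.** Compared with [1], we add $S\succ0$, symmetry and a fully positive diagonal. The Metropolis weights used there satisfy Assumption 3, which implies $\rho:=\|A-\mathbf 1\mathbf 1^\top/n\|<1$. With $\bar x_t=n^{-1}\sum_jx_{j,t}$, Lemma 2 and Theorem 3 of [1] give
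$$\|x_t-\mathbf 1\otimes\bar x_t\|_{L^2}=\mathcal O(\alpha_t),\qquad\|\bar x_t-x^*\|_{L^2}=\mathcal O(\sqrt{\alpha_t}).\tag{4}$$
Theorem 4 of [1] gives $\sqrt k(\hat x_{i,k}-x^*)\xrightarrow{d}N(0,H^{-1}SH^{-1})$ for $\hat x_{i,k}=k^{-1}\sum_{t<k}x_{i,t}$. None of these results uses (2).

Let $\nabla F^*=(\nabla f_j(x^*))_j$, and put
$$u_t=(\nabla g_j(x^*;\zeta_{j,t}))_j-\nabla F^*,\qquad\tilde u_t=\nabla G_t-\nabla F^*,\qquad\eta_t=\tilde u_t-u_t.$$
By (4), $\|\eta_t\|_{L^2}=\mathcal O(\sqrt{\alpha_t})$. Let $C=\operatorname{Cov}(u_t)$. Our benchmark is the estimator of a fusion center,
$$S_k^c=\frac1k\sum_{t<k}\Big(\sum_j\nabla g_j(x_{j,t};\zeta_{j,t})\Big)\Big(\sum_j\nabla g_j(x_{j,t};\zeta_{j,t})\Big)^\top.$$

Finally, define
$$R(z)=(1-z)(I-zA)^{-1}=\sum_{s\ge0}R_sz^s,\qquad\tau_i=\sqrt n\,\|(I-A)^\dagger e_i\|\le\frac{\sqrt n}{1-\rho}.$$
For $s\ge1$ we have $R_s=A^{s-1}(A-I)$, so $\|R_s\|\le2\rho^{s-1}$ and $R(1)=\mathbf 1\mathbf 1^\top/n$. Direct calculation gives
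$$R'(z)=(A-I)(I-zA)^{-2},\qquad R+z(1-z)R'=R^2.\tag{5}$$

## 3 Estimation of the covariance matrix without separability

Agent $i$ can compute its own block of
$$\xi_t=\frac{(I-A)x_t}{\alpha_t}=\frac{x_t-x_{t+1}}{\alpha_t}-y_t,\qquad w_t=\sum_{s=0}^t\xi_s.$$
The first lemma says that $w_t$ sees the noise through the same filter as $y_t$, except that each lag $s$ is weighted by $s$.

**Lemma 1** *Suppose that Assumptions 1–3 hold. Then there is a square integrable random vector $w_\infty$ such that*
$$y_t=\sum_{s=0}^tR_s\tilde u_{t-s}+r_t,\qquad w_t=\sum_{s=0}^tsR_s\tilde u_{t-s}+w_\infty+r_t',$$
*where $\|r_t\|_{L^2}+\|r_t'\|_{L^2}=\mathcal O(\log(t+2)/(t+1))$.*

Below, a sum of lag-$j$ products runs over those $t$ for which $t,t-j\in\{0,\dots,k-1\}$. Let $U_j=k^{-1}\sum_tu_tu_{t-j}^\top$, and define $\tilde U_j$ in the same way from $\tilde u$.

**Lemma 2** *Suppose that Assumptions 1–3 hold. Then $\|\tilde U_j-U_j\|_{L^1}=\mathcal O(|j|k^{-\alpha})$ uniformly in $j\ne0$. For $j=0$ the bound is $\mathcal O(k^{-\alpha/2})$. It improves to $\mathcal O(k^{-\alpha})$ if the noise is additive, that is, if each $\nabla g_l(x;\zeta_l)-\nabla f_l(x)$ does not depend on $x$.*

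Both lemmas are proved in Supplementary Materials Section A.

Let $\hat y_i$ and $\hat w_i$ be the averages of $y_{i,t}$ and $w_{i,t}$ over $t<k$. Put
$$\Gamma_h^{yw}=\frac{n^2}k\sum_t(y_{i,t}-\hat y_i)(w_{i,t-h}-\hat w_i)^\top,$$
and define $\Gamma_h^{wy}$ and $\Gamma_h^{yy}$ likewise. Fix $b\in(0,\pi]$. Let $\psi_0=1$, $\phi_0=0$ and
$$\psi_h=\frac{\sin bh}{bh},\qquad\phi_h=\frac{1-\psi_h}h\qquad(h\ne0).$$
With $\ell=\lceil\log^2k\rceil$, the estimator is
$$\hat S_{i,k}=\sum_{|h|\le\ell}\Big[\psi_h\Gamma_h^{yy}+\phi_h\big(\Gamma_h^{wy}-\Gamma_h^{yw}\big)\Big].\tag{6}$$
It uses no global information except $n$. For a given horizon $k$, it can be computed in one pass with memory of order $d^2\log^2k$.

**Theorem 3 (Distance to the centralized estimator)** *Suppose that Assumptions 1–3 hold. Then, for every agent $i$ and every $b\in(0,\pi]$,*
$$\mathbb E\|\hat S_{i,k}-S_k^c\|=\mathcal O(k^{-1/2}),\qquad\sqrt k(\hat S_{i,k}-S_k^c)\xrightarrow{d}Z,$$
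*where $Z$ is a centered Gaussian matrix. If $C\preceq\frac\nu nI_n\otimes S$ and $b\le1/(2\sqrt\nu\,\tau_i)$, then*
$$\mathbb E\|S^{-1/2}ZS^{-1/2}\|_F^2\le d(d+1)\Big(\frac{16\pi}b-1\Big).\tag{7}$$

**Proof.** Put $P_s=n\,e_i^\top R_s\otimes I_d$. These matrices decay geometrically and sum to $\mathbf 1^\top\otimes I_d$.

*Step 1: Expansion.* Insert Lemma 1 into the sample covariances. Centering removes $w_\infty$, and the remainders contribute $\mathcal O(k^{-1}\log^2k)$ in $L^1$.

The sum of $\tilde u_t/k$ over any subinterval of $[0,k)$ has $L^2$ norm $\mathcal O(k^{-\alpha/2})$. Centering the filtered sequences therefore changes their covariances by $\mathcal O(k^{-\alpha})$ in $L^1$. The product of the filter terms with lags $s,s'$ gives $\tilde U_{h+s'-s}$, with at most $s+s'$ summands missing. Hence, uniformly in $h$,
$$\Big\|\Gamma_h^{yy}-\sum_{s,s'\ge0}P_s\tilde U_{h+s'-s}P_{s'}^\top\Big\|_{L^1}=\mathcal O(k^{-\alpha}).$$
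The same holds for $\Gamma_h^{wy}$ with a factor $s$ in the sum, and for $\Gamma_h^{yw}$ with a factor $s'$. Up to $\mathcal O(\ell k^{-\alpha})$ in $L^1$, the estimator thus equals
$$\sum_{|h|\le\ell}\sum_{s,s'}\big[\psi_h+(s-s')\phi_h\big]P_s\tilde U_{h+s'-s}P_{s'}^\top.$$

When $h=s-s'$, the bracket equals one. These terms add up to $S_k^c$, with an $L^1$ error $\mathcal O(\rho^\ell)$. In the other terms, Lemma 2 lets us replace $\tilde U_j$ by $U_j$ at total cost $\mathcal O(\ell^2k^{-\alpha})$. Since $\alpha>1/2$,
$$\sqrt k(\hat S_{i,k}-S_k^c)=\sum_{j\ge1}\Big(\mathcal Q_j^\ell[\sqrt kU_j]+\mathcal Q_j^\ell[\sqrt kU_j]^\top\Big)+o(1)\quad\text{in }L^1,\tag{8}$$
where, with $h=j+s-s'$,
$$\mathcal Q_j^\ell[X]=\sum_{s,s':\,|h|\le\ell}\big[\psi_h+(s-s')\phi_h\big]P_sXP_{s'}^\top.$$

*Step 2: Limit distribution.* We have $|\psi_h|+|\phi_h|=\mathcal O(1/(1+|h|))$ and $1+j\le(1+|h|)(1+s+s')$. So $\mathcal Q_j^\ell$ has norm $\mathcal O(1/j)$ uniformly in $\ell$, and it converges to $\mathcal Q_j^\infty$.

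The matrices $\sqrt kU_j$, $j\ge1$, are centered, mutually uncorrelated and bounded in $L^2$. The series in (8) is therefore bounded in $L^2$, with uniformly small tails. By the central limit theorem for finitely dependent sequences, finitely many $\sqrt kU_j$ converge jointly to $C^{1/2}N_jC^{1/2}$. Here the $N_j$ are independent matrices with independent standard normal entries. This proves the first two claims.

*Step 3: Variance.* Let $V_s=S^{-1/2}P_sC^{1/2}$ and $V(\omega)=\sum_sV_sz^s$, so that $V(0)V(0)^\top=I_d$. For a symmetric $W$ with $\|W\|_F=1$,
$$\langle W,S^{-1/2}ZS^{-1/2}\rangle=2\sum_{j\ge1}\langle Q_j,N_j\rangle,\qquad Q_j=\sum_{s,s'}\big[\psi_h+(s-s')\phi_h\big]V_s^\top WV_{s'},$$
again with $h=j+s-s'$. This formula defines $Q_j$ for all integers $j$, with $Q_{-j}=Q_j^\top$ and $\|Q_0\|_F=1$. The variance is therefore $2(\oint\|Q\|_F^2-1)$, where $Q=\sum_jQ_jz^j$.

The Fourier series of the two weight sequences are
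$$\sum_h\psi_hz^h=\frac\pi b1_{\{|\omega|<b\}},\qquad\sum_h\phi_hz^h=\mathrm i\pi\operatorname{sgn}(\omega)\Big(1-\frac{|\omega|}b\Big)_+.$$
With $X=V^*WV$, it follows that
$$Q(\omega)=\frac\pi b1_{\{|\omega|<b\}}\big[X(\omega)-\operatorname{sgn}(\omega)(b-|\omega|)X'(\omega)\big].\tag{9}$$

Necessarily $\nu\ge1$ and $\tau_i\ge\sqrt{n-1}/2$, so $b\le1$. For real $\lambda$ we have $|1-\lambda z|^2\ge(1-\lambda)^2\cos^2(\omega/2)$. Hence (5) gives, for $|\omega|<b$,
$$\|V'(\omega)\|\le\sqrt{\nu n}\,\|e_i^\top R'(z)\|\le2\sqrt\nu\,\tau_i\le1/b.$$
Put $\theta=|\omega|/b$. Then $\|V\|\le1+\theta$, and the bracket in (9) has Frobenius norm at most
$$(1+\theta)^2+2(1-\theta)(1+\theta)\le4.$$
Thus $\oint\|Q\|_F^2\le16\pi/b$. Summing over an orthonormal basis of symmetric matrices $W$ proves (7). □

Formula (9) explains the construction. A spectral window of fixed width has bounded variance but is biased. The derivative supplied by $w_t$ removes this bias exactly, on every network. One may take $\nu=1$ when the agents are independent with equal covariances.

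**Corollary 4** *Suppose that Assumptions 1–3 hold. Then $\mathbb E\|\hat S_{i,k}-S\|=\mathcal O(k^{-\alpha/2})$, and the rate is $\mathcal O(k^{-1/2})$ for additive noise. If $\hat H_k$ is any consistent estimator of $H$, then*
$$\{x:\ k(x-\hat x_{i,k})^\top\hat H_k\hat S_{i,k}^{-1}\hat H_k(x-\hat x_{i,k})\le c\}$$
*covers $x^*$ with probability tending to $\mathbb P(\chi^2_d\le c)$.*

**Proof.** Combine Theorem 3 with Lemma 2 for $j=0$ and $\|U_0-C\|_{L^2}=\mathcal O(k^{-1/2})$. Then apply Remark 1 and Slutsky's theorem. □

Thus the bound (25) of [1] holds without separability and without exchanging estimates of $S$.

## 4 Lower bounds for covariance estimation

We now take
$$g_j(x;\zeta_j)=\tfrac12x^\top H_jx+(p_j+\zeta_j)^\top x,\qquad\sum_jH_j\succ0,\qquad\zeta_t\sim N(0,C).\tag{10}$$
The symmetric matrices $H_j$, the vectors $p_j$, the matrix $A$, the point $x_0$ and the stepsizes are fixed and known. Let $\mathcal D$ be the space of symmetric $nd\times nd$ matrices with zero diagonal blocks. We take $C=I+\Delta/\sqrt k$ with $\Delta\in\mathcal D$, so the law of each individual $\zeta_j$ is known as well.

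The *record* of agent $i$ consists of $\zeta_{i,t}$ and all $x_{j,t},y_{j,t}$ with $a_{ij}>0$, for $t<k$. Define the *cost*
$$\kappa_i=\frac1{d(d+1)}\inf_{(\hat S_k)}\lim_{M\to\infty}\liminf_{k\to\infty}\sup_{\Delta\in\mathcal D,\,\|\Delta\|\le M}\mathbb E\min\Big\{M,\frac k{n^2}\|\hat S_k-S\|_F^2\Big\},\tag{11}$$
where $\hat S_k$ ranges over all measurable functions of the record. Define $\kappa_i^y$ in the same way for functions of $(y_{i,t})_{t<k}$ alone.

The centralized estimator has normalized risk one (see the proof of Theorem 6). So $\kappa_i$ is the factor that agent $i$ loses in mean squared error. Since $H$ is known, estimating $S$ is equivalent to estimating $H^{-1}SH^{-1}$.

Let $\mathcal B$ be the set of agents within two hops of $i$. For $\kappa_i$, let $T(z)$ consist of the rows of $R(z)^2$ indexed by $\mathcal B$. For $\kappa_i^y$, let $T(z)=e_i^\top R(z)$. In both cases, let $\Pi(z)$ be the orthogonal projection onto $(\ker T(z))^\perp$, for $z\neq1$.

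**Lemma 5** *Suppose that Assumption 3 and (10) hold. Let $D$ be a real symmetric $n\times n$ matrix with zero diagonal and $\mathbf 1^\top D\mathbf 1\ne0$. Then each of $\kappa_i$ and $\kappa_i^y$, with its own $\Pi$, is at least*
$$\frac{(\mathbf 1^\top D\mathbf 1/n)^2}{\oint\|\Pi D\Pi\|_F^2}.\tag{12}$$

The proof is in Supplementary Materials Section B.

Call an eigenvalue $\lambda\ne1$ of $A$ *visible* from $i$ if its eigenspace is not orthogonal to $e_i$. Let $\lambda_1,\dots,\lambda_m$ be the distinct visible eigenvalues. Then $\operatorname{span}\{A^se_i:s\ge0\}$ has dimension $m+1$. The functions $e_i^\top R(z)v$, $v\in\mathbb R^n$, form the span of the linearly independent functions $1$ and $(1-z)/(1-\lambda_lz)$. Counting dimensions gives the following fact.

**(F)** Every function $p(z)/\prod_{l=1}^m(1-\lambda_lz)$, with $p$ a real polynomial of degree at most $m$, equals $e_i^\top R(z)v$ for some $v\in\mathbb R^n$.

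For a set $\Lambda$ of visible eigenvalues, put
$$\beta_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{1-\lambda z},\qquad K_\Lambda(z)=\frac{1-\beta_\Lambda(z)}{1-z}.\tag{13}$$
Then $K_\Lambda(1)=\beta_\Lambda'(1)=\sum_{\lambda\in\Lambda}\frac{1+\lambda}{1-\lambda}$. Over the denominator $\prod_{\lambda\in\Lambda}(1-\lambda z)$, the numerator of $K_\Lambda$ has degree less than $|\Lambda|$.

### 4.1 The worst network

**Theorem 6 (Minimax cost)** *Consider any model of the form (10).*

*(i) If Assumption 3 holds, then every agent satisfies*
$$\kappa_i\le32\pi\tau_i\le\frac{32\pi\sqrt n}{1-\rho}.$$

*(ii) There is an absolute constant $c>0$ with the following property. For every $n\ge7$ and every $\rho$ with $0<1-\rho\le1/96$, some matrix $A$ satisfying Assumption 3 has this value of $\rho$ and*
$$\kappa_1\ge\frac{c\sqrt n}{1-\rho}.$$

**Proof of (i).** In (10) the iterates are affine in the noise. Hence (4), and with it every error bound in Section 3, holds uniformly over $C\preceq2I$.

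Write $u_t=C^{1/2}\varepsilon_t$ with $\varepsilon_t$ standard normal, and let $C=I+\Delta_k/\sqrt k$ with $\Delta_k$ bounded. By the additive case of Lemma 2, $\sqrt k(S_k^c-S)/n$ converges in distribution to a Gaussian matrix with mean squared Frobenius norm $d(d+1)$. It converges jointly with (8). The two limits are independent, because $U_0$ is uncorrelated with every $U_j$, $j\ge1$. Now apply (7) at $C=I$, with $\nu=1$ and $b=1/(2\tau_i)$.

**Proof of (ii).** We build a correlation pattern that changes $S$, but whose effect on agent 1 is concentrated on frequencies of order $(1-\rho)/\sqrt n$.

*Step 1: The network.* Split $\{4,\dots,n\}$ into $\lfloor(n-3)/2\rfloor$ groups of size two or three. Choose $\theta_j\in[1,2]$, constant on each group and different on different groups, and let $\theta_3=1$. Give weight one to the edges $\{1,2\}$ and $\{2,3\}$. Give weight $\theta_j\theta_l/(n-2)$ to every pair of distinct $j,l\ge3$. Let $L$ be the weighted Laplacian.

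All weighted degrees are at most four, so $\|L\|\le8$. If $\bar x$ is the mean of $x_3,\dots,x_n$, then
$$x^\top Lx\ge(x_1-x_2)^2+(x_2-x_3)^2+\sum_{j\ge3}(x_j-\bar x)^2\ge\tfrac16\|x-\bar x\mathbf 1\|^2.$$
So the nonzero eigenvalues of $L$ lie in $[1/6,8]$. Let $A=I-\epsilon L$, with $\epsilon$ chosen so that the second largest eigenvalue is $\rho$. Then $\epsilon\le6(1-\rho)\le1/16$. Hence Assumption 3 holds and the spectrum of $A$ lies in $[1/2,1]$. For agent 1 we have $\mathcal B=\{1,2,3\}$.

Let $\mathcal E$ be the space of vectors that are constant on each group. It is invariant under $A$, and we claim that $\mathcal E=\operatorname{span}\{A^se_1:s\ge0\}$. Applying $L$ three times shows that this span contains $e_1,e_2,e_3$ and $(0,0,0,\theta_4,\dots,\theta_n)$. For $j\ge4$,
$$(Lx)_j=\frac{\theta_j}{n-2}\sum_{l\ge3}\theta_l(x_j-x_l).$$
By induction, the span contains $(0,0,0,\theta_4^s,\dots,\theta_n^s)$ for every $s\ge1$. Vandermonde's determinant proves the claim. Agent 1 therefore has $m=\lfloor(n+1)/2\rfloor\ge4$ visible eigenvalues.

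*Step 2: A narrow frequency response.* Let
$$q=\min\{\lfloor\sqrt n\rfloor,\lfloor m/4\rfloor\}\asymp\sqrt n,\qquad\Omega=q/\epsilon,\qquad\chi(z)=1+\Omega|1-z|.$$
Choose four disjoint sets $\Lambda_1,\dots,\Lambda_4$ of $q$ visible eigenvalues. Consider the functions $\beta$ and $K$ of any one of them.

On the closed unit disk, each factor of $\beta$ has modulus at most one. Its first and second derivatives are at most $12/\epsilon$ and $144/\epsilon^2$ in modulus. Hence $|\beta'|\lesssim\Omega$ and $|\beta''|\lesssim\Omega^2$. Also $K(1)\ge\Omega/8$. Using (13) and
$$K(z)=\int_0^1\beta'(1+s(z-1))\,ds,\qquad K'=\frac{K-\beta'}{1-z},$$
we get $|K|\lesssim\Omega/\chi$ and $|K'|\lesssim\Omega^2/\chi$. Therefore, on the unit circle,
$$\varphi(z):=\prod_{l=1}^4\frac{zK_{\Lambda_l}(z)}{K_{\Lambda_l}(1)}\quad\text{satisfies}\quad|\varphi|\lesssim\chi^{-4},\quad|\varphi'|\lesssim\Omega\chi^{-4}.\tag{14}$$
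By (F), $\varphi=e_1^\top Rv$ for some $v$. Projecting onto $\mathcal E$, we may assume $v\in\mathcal E$. Since $\varphi(1)=1$, we have $\mathbf 1^\top v=n$. Since $z^4$ divides $\varphi$, we have $e_1^\top A^sv=0$ for $s\le2$, and so $v_1=v_2=v_3=0$.

*Step 3: What agent 1 sees of $v$.* Fix $z\ne1$ on the unit circle. By (5) and (14),
$$\gamma:=e_1^\top R^2v=\varphi+z(1-z)\varphi'\quad\text{satisfies}\quad|\gamma|\lesssim\chi^{-3}.$$
Let $B=I-zA=(1-z)I+z\epsilon L$, so that $\|B\|\le8\epsilon\chi$. Put $h=B^{-2}(v-\gamma\mathbf 1)$. Since $R\mathbf 1=\mathbf 1$,
$$h_1=0,\qquad(Bh)_1=\frac{\varphi-\gamma}{1-z}=-z\varphi',\qquad(B^2h)_1=-\gamma.$$
The shape of the network gives
$$(Bh)_1=-z\epsilon h_2,\qquad(B^2h)_1=(B^2)_{12}h_2+z^2\epsilon^2h_3,$$
where $|(B^2)_{12}|\le2\epsilon\|B\|$. Consequently,
$$\epsilon^2|h_2|=\epsilon|\varphi'|\lesssim q\chi^{-4},\qquad\epsilon^2|h_3|\lesssim q\chi^{-3}.$$
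Let $h^0=h_2e_2+h_3e_3$. Since $h-h^0$ vanishes on $\mathcal B$, the vector $v-\gamma\mathbf 1-B^2h^0$ lies in $\ker T$. Thus
$$\|\Pi v\|\le\sqrt n|\gamma|+\|B\|^2\|h^0\|\lesssim\sqrt n/\chi.\tag{15}$$

*Step 4: The perturbation.* For a group $G$, let $v_G$ be the value of $v$ on $G$. Let $E_G$ be the orthogonal projection onto the vectors supported on $G$ with zero sum. Put
$$D=vv^\top-\sum_G\frac{|G|}{|G|-1}v_G^2E_G.$$
This matrix has zero diagonal. Each $E_G$ annihilates $\mathcal E$, whose complex span contains $\mathbf 1$ and the range of $\Pi$. Hence $\mathbf 1^\top D\mathbf 1=n^2$, and by (15),
$$\oint\|\Pi D\Pi\|_F^2=\oint\|\Pi v\|^4\lesssim n^2\oint\chi^{-4}\lesssim\frac{n^2}\Omega.$$
Lemma 5 gives $\kappa_1\gtrsim\Omega\gtrsim\sqrt n/(1-\rho)$. □

Theorem 6 shows that the estimator (6), with $b=1/(2\tau_i)$, has the best possible worst-case dependence on $k$, $n$ and $\rho$. The obstruction differs from that of [6,7], since it is present when all Hessians are known.

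### 4.2 Arbitrary networks

**Theorem 7 (Geometric lower bounds)** *Suppose that Assumption 3 and (10) hold, and $n\ge3$. For an integer $p\ge1$, let $n_p$ be the number of agents more than $2p$ hops from $i$. Then*
$$\kappa_i\ge\frac{p^2}{18}\cdot\frac{n_p(n_p-1)}{n^2},\qquad\kappa_i\ge\frac16\Big(\frac n{|\mathcal B|}\Big)^{1/4}.$$

**Proof.** If $h$ lies in the range of $\Pi(z)$, then $(zI-A)^2h$ is supported on $\mathcal B$. We also use
$$\oint\min\{1,\sigma^2/\sin^2\omega\}=\oint\min\{1,\sigma^2/\sin^2(\omega/2)\}\le2\sigma,\tag{16}$$
which follows from $\sin x\ge2x/\pi$ on $[0,\pi/2]$.

*Step 1: The first bound.* We may assume $n_p\ge2$. Let $F$ be the set of these $n_p$ agents, and let $\mathsf T_p$ be the Chebyshev polynomial. For $z\ne\pm1$, write $z=\cosh(s+\mathrm i\vartheta)$ with $s>0$. Then $\cosh s=(|z-1|+|z+1|)/2$, so $\sinh^2s=|\sin\omega|$ and
$$|\mathsf T_p(z)|\ge\sinh(ps)\ge p\sqrt{|\sin\omega|}.$$
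Let $Y=\mathsf T_p(A)/\mathsf T_p(z)$. The matrix $(I-Y)^2$ is $(zI-A)^2$ times a polynomial in $A$ of degree $2p-2$. So $(I-Y)^2h$ vanishes on $F$, and $h$ agrees there with $(2Y-Y^2)h$. As $\|\mathsf T_p(A)\|\le1$,
$$\|h|_F\|\le\min\Big\{1,\frac3{p\sqrt{|\sin\omega|}}\Big\}\|h\|.$$
Let $D_{jl}=1$ for distinct $j,l\in F$, and $D_{jl}=0$ otherwise. Then $\mathbf 1^\top D\mathbf 1=\|D\|_F^2=n_p(n_p-1)$. By (16) with $\sigma=9/p^2$,
$$\oint\|\Pi D\Pi\|_F^2\le18p^{-2}n_p(n_p-1).$$
Lemma 5 gives the first bound.

*Step 2: The second bound.* Let $r=|\mathcal B|$ and $\sigma=(r/n)^{1/4}$. For $h$ in the range of $\Pi$,
$$|z-1|^2|\mathbf 1^\top h|=|\mathbf 1^\top(zI-A)^2h|\le4\sqrt r\,\|h\|.$$
Hence $\|\Pi\mathbf 1\|^2\le n\min\{1,\sigma^4/\sin^4(\omega/2)\}$. Take $D=\mathbf 1\mathbf 1^\top-I$. By (16),
$$\oint\|\Pi D\Pi\|_F^2\le\oint\|\Pi\mathbf 1\|^4+r\le2\sigma n^2+r\le\tfrac73\sigma n^2.$$
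Lemma 5 gives $\kappa_i\ge3(n-1)^2/(7\sigma n^2)\ge1/(6\sigma)$. □

### 4.3 The tracker alone

The next result shows that the iterates are an essential ingredient of (6).

**Theorem 8 (Cost of using only the tracker)** *Suppose that Assumption 3 and (10) hold, and $n\ge3$. Then*
$$\kappa_i^y\ge1+2\sum_{l=1}^m\frac{1+\lambda_l}{1-\lambda_l},$$
*where the sum runs over the distinct eigenvalues visible from $i$.*

**Proof.** *Step 1: The diagonal is irrelevant.* We show that every function $TDT^*$ on the unit circle, with $D$ real symmetric, is also produced by some such $D$ with zero diagonal.

Let $\Psi$ be a function of this form that is orthogonal to all those produced by zero-diagonal matrices. Then the real symmetric matrix $Q=\oint\Psi\,T^*T$ is diagonal. From $T(I-zA)=(1-z)e_i^\top$ we get $T_j=z(TA)_j$ for $j\ne i$. Hence
$$Q_{jl}=\sum_sa_{sj}a_{sl}Q_{ss}\qquad(j,l\ne i).\tag{17}$$

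Suppose that $Q\ne0$. Since $\sum_sa_{sj}^2<1$, a positive maximum or negative minimum of its diagonal can occur only at $i$. After a change of sign, $Q_{ii}>0$ and all $Q_{jj}\ge0$. By (17) and connectedness, all $Q_{jj}>0$.

Since $n\ge3$ and the diagonal of $A$ is positive, there are distinct $j,l\ne i$ and an $s$ with $a_{sj}a_{sl}>0$. Then (17) gives $Q_{jl}>0$, a contradiction. So $Q=0$. Writing $\Psi=TDT^*$, we obtain $\oint\Psi^2=\operatorname{tr}(QD)=0$, which proves the claim.

*Step 2: The perturbation.* Let $\beta$ and $K$ be given by (13) for the set of all visible eigenvalues. By (F), there is $v$ with $Tv=\frac12+zK$. Since $T\mathbf 1=1$, the matrix $\mathbf 1v^\top+v\mathbf 1^\top$ produces the function
$$X=1+zK+\overline{zK}.$$
By Step 1, $X=TDT^*$ for some $D$ with zero diagonal. As $T(1)=\mathbf 1^\top/n$ and $\|T\|^2\ge1/n$,
$$\mathbf 1^\top D\mathbf 1=n^2X(1),\qquad\|\Pi D\Pi\|_F=\frac{|X|}{\|T\|^2}\le n|X|.$$
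Write $\beta=\sum_s\beta_sz^s$. On the unit circle $|\beta|=1$, so $|1-\beta|^2=2\sum_s\beta_s(1-\cos s\omega)$. Fejér's integral gives $\oint|K|^2=\sum_ss\beta_s=K(1)$. Thus
$$\oint X^2=1+2K(1)=X(1),$$
and Lemma 5 yields $\kappa_i^y\ge X(1)$. □

## 5 Examples

**The network of Theorem 6.** Agent 1 sees at least $n/2$ eigenvalues, each with $1-\lambda\le8\epsilon\le48(1-\rho)$. Therefore
$$\kappa_1\asymp\frac{\sqrt n}{1-\rho},\qquad\kappa_1^y\ge\frac n{48(1-\rho)}.$$

**Simple spectrum.** Let $\mathcal K=\sum_{\lambda\ne1}(1-\lambda)^{-1}$ be Kemeny's constant of $A$. By the Cauchy–Schwarz inequality, $\mathcal K\ge(n-1)^2/\operatorname{tr}(I-A)\ge n-2$. If agent $i$ sees $n-1$ distinct eigenvalues, Theorem 8 therefore gives $\kappa_i^y\ge2\mathcal K-1$. In contrast, Theorem 6(i) always gives
$$\frac1n\sum_i\kappa_i\le32\pi\Big(\sum_{\lambda\ne1}(1-\lambda)^{-2}\Big)^{1/2}.$$
So such an agent pays the $\ell^1$ norm of the relaxation times if it uses its tracker alone. With the iterates, the average cost is at most of the order of their $\ell^2$ norm.

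**Cycles and tori.** Take a torus of side $N\ge16$ and dimension at most three, with Metropolis weights. The eigenvalue with Fourier index $v$, $\|v\|_\infty\le N/2$, satisfies $1-\lambda\gtrsim\|v\|^2/N^2$. By symmetry, $\tau_i^2=\sum_{\lambda\ne1}(1-\lambda)^{-2}\lesssim N^4$. For $p=\lfloor N/16\rfloor$ we have $n_p\ge n/2$. Theorems 6 and 7 give $\kappa_i\asymp N^2$. The cost is thus of order $n^2$, $n$ and $n^{2/3}$ in dimensions one, two and three.

**Expanders.** If the degrees are bounded and the spectral gap is bounded below, the cost lies between constant multiples of $n^{1/4}$ and $n^{1/2}$. Fast mixing therefore does not prevent a polynomial loss. We have not determined the exact order in this case.

All these statements let $k\to\infty$ first, and we claim no uniformity in the network at finite $k$. The lower bounds concern covariance estimation from DSGT messages. They do not bound coverage error, and they do not apply to protocols that transmit additional data.

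## Supplementary Materials

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $y(z)=\sum_ty_tz^t$, and similarly for other sequences, as formal power series. By (3), $y(z)=R(z)\nabla G(z)$. This gives the first formula with $r_t=A^t\nabla F^*$. The remainder decays geometrically because $\sum_j\nabla f_j(x^*)=0$.

Let $\delta_0=1$ and $\delta_t=1-\alpha_t/\alpha_{t-1}$ for $t\ge1$. With $\xi_{-1}=y_{-1}=0$, (3) gives
$$\xi_t=A\xi_{t-1}-(I-A)y_{t-1}+\delta_t\xi_t.$$
Put $c_t=\sum_{s\le t}\delta_s\xi_s$. Solving for $\xi(z)$, dividing by $1-z$ and using (5), we obtain
$$w_t=\sum_{s=0}^tsR_s\nabla G_{t-s}+\sum_{s=0}^tA^sc_{t-s}.\tag{A.1}$$

By (4), $\|\xi_t\|_{L^2}=\mathcal O(1)$. Since $\delta_t=\mathcal O(1/t)$, we have $\|c_t\|_{L^2}=\mathcal O(\log t)$. The blocks of $c_t$ sum to zero, so $\|A^sc_t\|\le\rho^s\|c_t\|$. Then (A.1) gives $\|w_t\|_{L^2}=\mathcal O(\log t)$.

Now sum by parts, using $\xi_s=w_s-w_{s-1}$ and $|\delta_s-\delta_{s+1}|=\mathcal O(s^{-2})$. This gives
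$$\sup_{t'>t}\|c_{t'}-c_t\|_{L^2}=\mathcal O(t^{-1}\log t).$$
So $c_t$ converges in $L^2$ at this rate, and so does the second sum in (A.1). The sum $\sum_{s\le t}sR_s\nabla F^*$ converges geometrically. Take $w_\infty$ to be the sum of these last two limits. □

**Proof of Lemma 2.** By transposition we may assume $j\ge0$. Expand
$$\tilde u_t\tilde u_{t-j}^\top-u_tu_{t-j}^\top=\eta_t\eta_{t-j}^\top+u_t\eta_{t-j}^\top+\eta_tu_{t-j}^\top.$$
By the Cauchy–Schwarz inequality, the average of the first term is $\mathcal O(k^{-\alpha})$ in $L^1$. The averages of the other two are $\mathcal O(k^{-\alpha/2})$.

If $j\ge1$, the second term is a martingale difference with second moment $\mathcal O(\alpha_{t-j})$. Its average has $L^2$ norm $\mathcal O(k^{-(1+\alpha)/2})=\mathcal O(k^{-\alpha})$. For additive noise, $\eta_t$ is $\mathcal F_t$-measurable, so this argument also covers both cross terms at $j=0$.

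It remains to treat the third term for $j\ge1$. Define $\eta_t'$ like $\eta_t$, with the same sample $\zeta_t$ but with $x_{t-j}$ in place of $x_t$. Since $x_s-x_{s+1}=\alpha_s(y_s+\xi_s)$ has $L^2$ norm $\mathcal O(\alpha_s)$,
$$\|\eta_t-\eta_t'\|_{L^2}=\mathcal O(j\alpha_{t-j}).$$
Replacing $\eta_t$ by $\eta_t'$ therefore changes the average by $\mathcal O(jk^{-\alpha})$ in $L^1$.

The samples $\zeta_t$ and $\zeta_{t-j}$ are independent of each other and of $\mathcal F_{t-j}$. So $\eta_t'u_{t-j}^\top$ has conditional mean zero given $\mathcal F_{t-j}$, and second moment $\mathcal O(\alpha_{t-j})$. It is $\mathcal F_{t+1}$-measurable, so two such terms are orthogonal when their times differ by more than $j$. Their average has $L^2$ norm $\mathcal O(\sqrt j\,k^{-(1+\alpha)/2})$, which suffices. □

### B Proof of Lemma 5

We use the Hájek–Le Cam theorem [18, Theorem 3.11.5] in the following form. Suppose that experiments $\mathbb P_{k,W}$, indexed by a Euclidean space, satisfy under $\mathbb P_{k,0}$
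$$\log\frac{d\mathbb P_{k,W}}{d\mathbb P_{k,0}}=\langle W,\Xi_k\rangle-\frac J2\|W\|^2+o_p(1),\qquad\Xi_k\xrightarrow{d}N(0,JI),$$
with $J>0$. Then, for all estimators $\hat W_k$ and all $M>0$,
$$\sup_{F\text{ finite}}\liminf_k\max_{W\in F}\mathbb E_W\min\{M,\|\hat W_k-W\|^2\}\ge\mathbb E\min\{M,\|N(0,J^{-1}I)\|^2\}.$$

**Step 1: Reduction to a projection.** For $\kappa_i^y$, put $o_t=y_{i,t}$ and $r=1$. For $\kappa_i$, put $r=|\mathcal B|$, and let $o_t$ consist of the blocks indexed by $\mathcal B$ of
$$(x_t-x_{t+1})/\alpha_t=y_t+w_t-w_{t-1}.$$
In the second case, $(o_t)_{t<k}$ determines $x_{j,t}$ for $j\in\mathcal B$ and $t\le k$. By (3), it then determines the trackers of $i$ and its neighbors, the gradients of $i$, and hence $\zeta_{i,t}$, for $t<k$. In both cases it therefore suffices to consider estimators based on $(o_t)_{t<k}$.

This vector is a known affine function of $u=(u_t)_{t<k}$. Observing it is equivalent to observing $\Pi_ku$, where $\Pi_k$ is an orthogonal projection of rank at most $rdk$ that does not depend on $C$. Let $T_s$ be the Taylor coefficients of $T$. At $C=I$, Lemma 1 and (5) give
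$$\Big\|o_t-\sum_{s\le t}T_su_{t-s}\Big\|_{L^2}\to0.\tag{B.1}$$

**Step 2: Toeplitz approximation.** In this step, $T$ and $\Pi$ are tensored with $I_d$. For a bounded symbol $X=\sum_jX_jz^j$, let $\mathcal T_k(X)=[X_{t-t'}]_{0\le t,t'<k}$. Write $Y_k\sim Y_k'$ if $\|Y_k-Y_k'\|_F^2=o(k)$. The following facts follow from Parseval's identity:
$$\|\mathcal T_k(X)\|\le\sup\|X\|,\qquad k^{-1}\|\mathcal T_k(X)\|_F^2\uparrow\oint\|X\|_F^2,$$
$$\|\mathcal T_k(XY)-\mathcal T_k(X)\mathcal T_k(Y)\|_F^2\le\sup\|X\|^2\sum_j\min\{|j|,k\}\|Y_j\|_F^2=o(k).$$

At $C=I$, the quantity $\|\mathcal T_k(T)(I-\Pi_k)\|_F^2$ is the least mean squared error in predicting $\mathcal T_k(T)u$ from $\Pi_ku$. It is $o(k)$ by (B.1). Multiply on the left by $\mathcal T_k(T^*(TT^*+\delta I)^{-1})$, and then let $\delta\downarrow0$. Since $T^*(TT^*+\delta I)^{-1}T\to\Pi$ in $L^2$, we obtain
$$\mathcal T_k(\Pi)(I-\Pi_k)\sim0.$$
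The projection $\Pi$ has rank $rd$ for $z\ne1$. Hence $\operatorname{tr}(\mathcal T_k(\Pi)\Pi_k)=rdk+o(k)$, and
$$\|\Pi_k-\mathcal T_k(\Pi)\|_F^2\le rdk+rdk-2rdk+o(k)=o(k).\tag{B.2}$$

**Step 3: Local asymptotic normality.** Take $\Delta=D\otimes W$ with $W$ symmetric, so that $\Delta\in\mathcal D$. On the range of $\Pi_k$, the observation has law $N(0,I+D_k/\sqrt k)$, where $D_k=\Pi_k(I_k\otimes\Delta)\Pi_k$. By (B.2) and the facts in Step 2,
$$k^{-1}\|D_k\|_F^2\to2J\|W\|_F^2,\qquad J=\frac12\oint\|\Pi D\Pi\|_F^2.$$
We have $J>0$. Indeed, each row of $T(z)$ tends to $\mathbf 1^\top/n$ as $z\to1$, so $\Pi D\Pi\ne0$ near $z=1$.

The norms $\|D_k\|$ are bounded. Expanding the Gaussian density shows that the log likelihood ratio, under $W=0$, is
$$\frac{u^\top D_ku-\operatorname{tr}D_k}{2\sqrt k}-\frac{\|D_k\|_F^2}{4k}+o_p(1).$$
The first term is linear in $W$. After diagonalizing $D_k$, Lindeberg's theorem shows that it converges to $N(0,J\|W\|_F^2)$. The Hájek–Le Cam theorem therefore applies in dimension $d(d+1)/2$.

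Finally, $\sqrt k(S-nI_d)/n=(\mathbf 1^\top D\mathbf 1/n)W$. Letting $M\to\infty$, the risk in (11), before normalization, is at least
$$\Big(\frac{\mathbf 1^\top D\mathbf 1}n\Big)^2\frac{d(d+1)}{2J}.$$
Dividing by $d(d+1)$ gives (12). □
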